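# Self-adaptive Ishikawa iterations for pseudocontractive operators without fixed points: escape and recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-adaptive Ishikawa iteration of Zheng, Gogoasa and Yin for a Lipschitz pseudocontractive self-map without fixed points of a closed convex subset of a Hilbert space. We show that the iterates drift according to the minimal displacement vector, visit each bounded set with Banach density zero, and tend to infinity when the space is finite-dimensional. The last assertion fails in every infinite-dimensional Hilbert space. For all admissible parameters, we construct a strictly pseudocontractive operator without fixed points whose iterates have unbounded residuals and cluster in norm at every point of an infinite-dimensional subspace. The same recurrence occurs for the extragradient method with Khobotov's line search.

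*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 65K15.

*Keywords.* pseudocontractive operator, line search, inconsistent problem, minimal displacement vector, recurrence.

## 1. Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $T\colon C\to C$ be a Lipschitz pseudocontractive operator. We are concerned with the problem

$$\text{find } x^*\in C \text{ such that } Tx^*=x^*, \tag{1}$$

in the case where it has no solution.

Problem (1) is one of the four constraints in the split problem

$$q^*\in \mathrm{Ep}(C,\phi_1)\cap \mathrm{Fix}(\varphi),\qquad Aq^*\in \mathrm{Ep}(Q,\phi_2)\cap \mathrm{Fix}(\psi), \tag{2}$$

considered by Zheng, Gogoasa and Yin [17]. They handle the pseudocontractions by an Ishikawa step [7] whose parameter is found by a line search, so that no Lipschitz constant has to be known. Their analysis assumes that a solution exists. A user who does not know the Lipschitz constant may not know this either. What does the self-adaptive step do when there is no solution, and can this be recognized from the iterates?

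For nonexpansive operators the answer is classical. Let $v$ be the minimal displacement vector of $T$. Pazy [13] proved that $T^nx/n\to -v$. By the results of Baillon, Bruck and Reich [1], the Mann iteration with a constant parameter in $(0,1)$ satisfies $x_n-Tx_n\to v$, and $\|x_n\|\to\infty$ if $T$ has no fixed point. The same holds for strictly pseudocontractive operators when the parameter is small enough. These facts underlie infeasibility detection in optimization, see [2, 12].

Averaging matters here. Edelstein [6] found a fixed-point-free isometry of $\ell^2$ with a recurrent orbit, which is impossible in finite dimension by Całka's theorem [5]. Another way to force escape to infinity is the hybrid projection of Solodov and Svaiter [16].

These results do not cover the step of [17]. Its line search controls $T$ only at two points per iteration and does not make the iteration map nonexpansive. The analyses of such line searches that we know, from Khobotov [8] to recent work such as [15], concern solvable problems.

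Our first aim is to find what survives of the classical picture. Theorem 3.5 gives Pazy's limit, escape outside a set of indices of Banach density zero, escape of weighted means, and full escape if $v\ne0$ or $\dim H<\infty$.

Our second aim is to show that full escape fails otherwise. In Theorem 3.10, for every infinite-dimensional $H$, the operator $T$ is strictly pseudocontractive and has no fixed point, yet the iterates approach every point of an infinite-dimensional subspace infinitely often. Thus the self-adaptive iteration is recurrent for an operator whose Mann iterates with a small constant parameter tend to infinity.

The construction uses Edelstein's rotations [6], screw lines in the sense of von Neumann and Schoenberg [11], a new coordinate at each step as in lower complexity bounds [10], and interpolation by cocoercive operators as in [14]. Its new ingredient is a mechanism that turns the slack in the line search into an arbitrarily large amplification of the residual.

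## 2. Preliminaries

Throughout, $F=I-T$. The operator $T$ is *pseudocontractive* if $F$ is monotone. It is *strictly pseudocontractive* if $F$ is $\lambda$-cocoercive for some $\lambda>0$, that is,

$$\langle Fx-Fy,x-y\rangle\ge\lambda\|Fx-Fy\|^2,\quad \forall x,y\in C .$$

Such an operator is Lipschitz. The *minimal displacement vector* $v$ is the element of least norm in the closed convex hull of $F(C)$.

A set of integers has *Banach density zero* if the largest number of its elements in an interval of length $N$ is $o(N)$ as $N\to\infty$.

**Lemma 2.1** (Stampacchia). *If $K\subset H$ is nonempty, closed, and convex, and $G\colon K\to H$ is Lipschitz and strongly monotone, then there is $z\in K$ with $\langle Gz,y-z\rangle\ge0$ for all $y\in K$.*

**Lemma 2.2** ([9]; see [14, Proposition 2]). *A $\lambda$-cocoercive map from any subset of $H$ into $H$ has a $\lambda$-cocoercive extension to $H$.*

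This is the Kirszbraun–Valentine theorem applied to $I-2\lambda F$. The next facts are standard (compare [3, 13]), and we include their short proofs.

**Lemma 2.3.** *Let $T\colon C\to C$ be a Lipschitz pseudocontraction.*

(i) *If $w\in C$ and $\langle Fy,y-w\rangle\ge0$ for all $y\in C$, then $Tw=w$. In particular, if $\mathrm{Fix}(T)=\emptyset$, then $\|Fx\|$ is bounded away from zero on bounded subsets of $C$.*

(ii) *For $x\in C$ and $t>0$ there is $z\in C$ with $z+tFz=x$, and $\|Fz\|\le\|Fx\|$.*

(iii) $\inf_{y\in C}\|Fy\|=\|v\|$.

*Proof.* (i) Take $y=w-sFw\in C$, divide by $s$ and let $s\downarrow0$. This gives $Fw=0$. If $x_k\rightharpoonup w$ and $Fx_k\to0$, monotonicity shows that $w$ satisfies the hypothesis, which proves the second assertion.

(ii) Apply Lemma 2.1 to $Gz=z+tFz-x$ and test with $y=(x+tTz)/(1+t)\in C$. Since $y-z=-Gz/(1+t)$, we get $Gz=0$. The norm bound follows from $\langle Fx-Fz,tFz\rangle\ge0$.

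(iii) Let $z_t$ be the point in (ii), with $x$ fixed. For every $y\in C$, monotonicity gives $\|Fz_t\|^2\le\langle Fy,Fz_t\rangle+O(1/t)$. Along a sequence $t\to\infty$ we have $Fz_t\rightharpoonup w$ and $\|Fz_t\|\to\ell\ge\|w\|$. Then $\ell^2\le\langle Fy,w\rangle$ for all $y$, so $\ell^2\le\langle v,w\rangle\le\|v\|\ell$. Hence $\ell\le\|v\|$, and the reverse inequality is clear. □

## 3. Main results

We work under the following restrictions.

(r1): $T\colon C\to C$ is pseudocontractive and $L$-Lipschitz.

(r2): $\sigma\in(0,1)$, $\eta\in\big(0,\frac{1-\sigma^2}{2}\big)$ and $\beta\in(0,1)$.

No fixed point is assumed to exist. The following scheme is Step 1 of [17, Algorithm 3.1]. That whole algorithm reduces to it when $\phi_1=0$, $\phi_2=0$, $Q$ is the whole space, $\psi=I$ and $\varphi=T$.

**Algorithm 3.1.** Choose $x_0\in C$.

*Step 1.* Given $x_n$, let $\rho_n$ be the largest $\tau\in\{\eta,\eta\beta,\eta\beta^2,\dots\}$ such that

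$$\|T(x_n-\tau Fx_n)-Tx_n\|\le\sigma\|Fx_n\|. \tag{3}$$

*Step 2.* Set $p_n=x_n-\rho_nFx_n$ and $x_{n+1}=(1-\frac{\rho_n}{2})x_n+\frac{\rho_n}{2}Tp_n$, and return to Step 1.

We write

$$h_n=\frac{\rho_n(1+\rho_n)}2,\qquad t_n=\sum_{k<n}h_k,\qquad \delta=\frac{(1-\sigma)^2}{4}.$$

**Proposition 3.2** (compare [17, Proposition 3.2]). *We have $\rho_*:=\min\{\eta,\beta\sigma/L\}\le\rho_n\le\eta$, and*

$$x_{n+1}=x_n-\frac{\rho_n}{2}\big(\rho_nFx_n+Fp_n\big). \tag{4}$$

*Proof.* Inequality (3) holds whenever $\tau L\le\sigma$. Identity (4) is Step 2 rewritten. □

**Lemma 3.3.** *For every $y\in C$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\delta\rho_n^2\|Fx_n\|^2-\rho_n^2\langle Fy,x_n-y\rangle-\rho_n\langle Fy,p_n-y\rangle. \tag{5}$$

*Proof.* Put $\rho=\rho_n$, $a=Fx_n$, $b=Fp_n$ and $e=b-(1-\rho)a$. By (3), $\|e\|\le\sigma\|a\|$. By (4),

$$\|x_{n+1}-y\|^2=\|x_n-y\|^2-\rho^2\langle a,x_n-y\rangle-\rho\langle b,p_n-y\rangle-\rho^2\Big(\langle a,b\rangle-\frac14\|a+e\|^2\Big).$$

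The last bracket equals $(\frac34-\rho)\|a\|^2+\frac12\langle a,e\rangle-\frac14\|e\|^2$. By (r2) it is at least $(\frac34-\rho-\frac\sigma2-\frac{\sigma^2}4)\|a\|^2\ge\delta\|a\|^2$. The monotonicity of $F$ now gives (5). □

In the absence of fixed points, we compare $\{x_n\}$ with a moving point.

**Lemma 3.4.** *Let $m\ge0$ and $y\in C$. Define $y_m=y$ and $y_{k+1}+h_kFy_{k+1}=y_k$. For $n>m$ we have $\|y_n-y\|\le(t_n-t_m)\|Fy\|$ and*

$$\|x_n-y_n\|^2+\frac{\delta\rho_*^2}{2}\sum_{k=m}^{n-1}\|Fx_k\|^2\le\|x_m-y\|^2+\frac{\eta^2}{2\delta}(n-m)\|Fy\|^2. \tag{6}$$

*Proof.* By Lemma 2.3(ii), the sequence exists and $w=Fy_{k+1}$ satisfies $\|w\|\le\|Fy\|$. This gives the first assertion. Applying (5) at $y_{k+1}$, we obtain

$$\begin{aligned}\|x_{k+1}-y_{k+1}\|^2&\le\|x_k-y_{k+1}\|^2-2h_k\langle w,x_k-y_{k+1}\rangle+\rho_k^2\langle w,Fx_k\rangle-\delta\rho_k^2\|Fx_k\|^2\\&\le\|x_k-y_k\|^2+\frac{\rho_k^2}{2\delta}\|w\|^2-\frac{\delta\rho_k^2}{2}\|Fx_k\|^2 .\end{aligned}$$

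Summation yields (6). □

**Theorem 3.5.** *Assume* (r1) *and* (r2), *and let $\{x_n\}$ be generated by Algorithm 3.1.*

(i) *$(x_0-x_n)/t_n\to v$ in norm.*

(ii) $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{k<n}\|x_k-Tx_k\|^2\le\Big(\frac{\eta}{\delta\rho_*}\Big)^2\|v\|^2.$

*Suppose in addition that $\mathrm{Fix}(T)=\emptyset$. Then:*

(iii) *For every $R>0$, the set $\{n:\|x_n\|\le R\}$ has Banach density zero.*

(iv) *The means $\bar x_n=\frac1{2t_n}\sum_{k<n}\rho_k(\rho_kx_k+p_k)$ satisfy $\|\bar x_n\|\to\infty$.*

(v) *If $v\neq0$ or $\dim H<\infty$, then $\|x_n\|\to\infty$.*

*Proof.* **Proof of (i) and (ii).** By (4), $u_n=(x_0-x_n)/t_n$ lies in the convex hull of $F(C)$. Hence $\|u_n-v\|^2\le\|u_n\|^2-\|v\|^2$. Since $t_n\ge n\rho_*/2$, Lemma 3.4 with $m=0$ gives $\limsup\|u_n\|\le\|Fy\|$ for every $y\in C$. Now (i) follows from Lemma 2.3(iii). For (ii), divide (6) by $n$, let $n\to\infty$, and take the infimum over $y$.

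**Proof of (iii).** If $v\ne0$, then $\|x_n\|\to\infty$ by (i). Let $v=0$. By Lemma 2.3(i), there is $c>0$ such that $\|Fx\|\ge c$ whenever $x\in C$ and $\|x\|\le R$. Suppose that an interval of length $N$ contains $j\ge1$ indices with $\|x_n\|\le R$. Applying (6) from the first of them, we get

$$\frac{\delta\rho_*^2c^2}{2}\,j\le(R+\|y\|)^2+\frac{\eta^2}{2\delta}N\|Fy\|^2 .$$

This bound does not depend on the position of the interval, and $\|Fy\|$ can be made arbitrarily small.

**Proof of (iv).** We use the ergodic argument of Bruck [4]. Summing (5) gives $2t_n\langle Fy,\bar x_n-y\rangle\le\|x_0-y\|^2$ for all $y\in C$. By Lemma 2.3(i), any weak cluster point of $\{\bar x_n\}$ would be a fixed point. So $\{\bar x_n\}$ has no bounded subsequence.

**Proof of (v).** Only the case $\dim H<\infty$ remains. Let $K\subset C$ be the closed convex hull of all the points $x_n$ and $p_n$. By Lemma 2.1, for each $j\ge1$ there is $y_j\in K$ with

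$$\langle Fy_j+(y_j-x_0)/j,\;z-y_j\rangle\ge0,\quad\forall z\in K .$$

A cluster point $y$ of $\{y_j\}$ would satisfy $\langle Fy,z-y\rangle\ge0$ on $K$. Then (5) would make $\{x_n\}$ bounded, contrary to (iii). Thus $\|y_j\|\to\infty$, and $y_j/\|y_j\|$ converges along a subsequence to a unit vector $e$. In particular, $\langle\cdot,e\rangle$ is unbounded above on $K$.

For $z\in K$ and large $j$,

$$\langle Fz,y_j-z\rangle\le\langle Fy_j,y_j-z\rangle\le\langle y_j-x_0,z-y_j\rangle/j\le0 .$$

Hence $\langle Fz,e\rangle\le0$ on $K$. By (4), the sequence $\langle x_n,e\rangle$ is nondecreasing, and

$$\langle p_n-x_n,e\rangle\le\frac{2}{\rho_*}\langle x_{n+1}-x_n,e\rangle .$$

If $\{x_n\}$ had a bounded subsequence, both $\langle x_n,e\rangle$ and $\langle p_n,e\rangle$ would therefore be bounded above. So would $\langle\cdot,e\rangle$ on $K$, a contradiction. □

We turn to infinite dimension. We shall prescribe the orbit first and find the operator afterwards.

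Let $\rho$ be the largest of the numbers $\eta\beta^i$ that is smaller than $\sigma$. Put $h=\rho(1+\rho)/2$ and $h'=\rho^2/2$. Then

$$0<2h'<h,\qquad h+2h'\le1. \tag{7}$$

A *track* in a Hilbert space $E$ consists of a linear operator $V$ on $E$, with $I-V$ isometric, and sequences $\{\xi_n\}$, $\{\alpha_n\}$ in $E$ satisfying

$$\xi_{n+1}=\xi_n-(hI-h'V)\alpha_n. \tag{8}$$

For $\tau\in[0,1]$, put $\xi_n^\tau=\xi_n-\tau\alpha_n$ and $\alpha_n^\tau=\alpha_n-\tau V\alpha_n$. We regard $\xi_n^\tau$ as a trial point and $\alpha_n^\tau$ as the value of $F$ there, so that (8) is (4).

The track *has defect* $\{d_n\}$, where $d_n\ge0$, if for all $n,m$ and all $\tau,\tau'\in[0,1]$,

$$\langle\alpha_n^\tau-\alpha_m^{\tau'},\xi_n^\tau-\xi_m^{\tau'}\rangle-\frac18\|\alpha_n^\tau-\alpha_m^{\tau'}\|^2\ge-d_n-d_m. \tag{9}$$

Defects add under orthogonal sums of tracks. Multiplying a track by a scalar multiplies its defect by the square of that scalar.

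The next lemma shows that a defect which is a small multiple of the squared residual can be hidden from the line search.

**Lemma 3.6.** *Put $\theta=\rho(\sigma^2-\rho^2)/152$. Suppose that a track in $E$, indexed by $n\ge0$, has defect $\{\theta S_n\}$, where*

$$0<S_n\le\|\alpha_n\|^2,\qquad \tfrac12\le S_{n+1}/S_n\le2 .$$

*Let $H$ contain $E\oplus\ell^2$ as a closed subspace. Then there are a strictly pseudocontractive $T\colon H\to H$ and $x_0\in H$ for which Algorithm 3.1 gives*

$$\rho_n=\rho,\qquad\|x_n-\xi_n\|^2\le S_n\le\|x_n-Tx_n\|^2,\quad\forall n\ge0 .$$

*Proof.* Let $s_n^2=(\sigma^2-\rho^2)S_n/19$ and $f_n=s_ne_n$, where $\{e_n\}$ is the standard basis of $\ell^2$. Let $\Lambda$ be the finite, possibly empty, set of trial steps larger than $\rho$. Its elements lie in $[\sigma,\frac12)$.

For $\tau\in\{0,\rho\}\cup\Lambda$, define points $X_n^\tau=\rho f_n-\tau(f_n+f_{n+1})$ and values

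$$Y_n^0=f_n+f_{n+1},\qquad Y_n^\rho=(2-\rho)f_n-(2+\rho)f_{n+1},\qquad Y_n^\tau=MX_n^\tau\quad(\tau\in\Lambda).$$

Here, if $\Lambda\ne\emptyset$, we take $M=10/g^2$, where $g$ is the least distance between distinct elements of $\{\rho\}\cup\Lambda$. There is a constant $C_0$, depending only on $\sigma,\eta,\beta$, with $\|Y_n^\tau\|\le C_0s_n$.

**Step 1.** For $(n,\tau)\ne(m,\tau')$,

$$\langle Y_n^\tau-Y_m^{\tau'},X_n^\tau-X_m^{\tau'}\rangle\ge\frac\rho4(s_n^2+s_m^2). \tag{10}$$

*Case 1: $\tau,\tau'\in\{0,\rho\}$.* We have $X_n^0=\rho f_n$ and $X_n^\rho=-\rho f_{n+1}$, so $\langle Y_n^\tau,X_n^\tau\rangle\ge\rho s_n^2$. The products of a value with a different point are nonpositive, except for $\langle Y_n^0,X_{n+1}^0\rangle$ and $\langle Y_n^\rho,X_n^0\rangle$. For these two pairs, the left side of (10) equals, respectively,

$$\rho s_n^2\ge\frac\rho3(s_n^2+s_{n+1}^2)\qquad\text{and}\qquad\rho\big((3+\rho)s_{n+1}^2-(1-\rho)s_n^2\big)\ge\frac\rho2s_n^2 .$$

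*Case 2: $\tau\in\Lambda$ and $\tau'\in\{0,\rho\}$.* Now $X_n^\tau=-(\tau-\rho)f_n-\tau f_{n+1}$, and

$$\langle X_n^\tau,X_m^{\tau'}\rangle\le\max\{\rho(\tau-\rho)s_n^2,\ \rho\tau s_{n+1}^2\}\le\tau^2s_{n+1}^2 .$$

Hence $M\langle X_n^\tau,X_n^\tau-X_m^{\tau'}\rangle\ge10s_n^2$. Also $|\langle Y_m^{\tau'},X_n^\tau\rangle|\le3(s_n^2+s_{n+1}^2)\le9s_n^2$. So the left side of (10) is at least $s_n^2+\rho s_m^2$.

*Case 3: $\tau,\tau'\in\Lambda$.* The left side is $M\|X_n^\tau-X_m^{\tau'}\|^2$. If $n=m$, this is at least $10s_n^2$. If $n<m$, the coordinates $e_n$ and $e_{m+1}$ alone contribute at least $10(s_n^2+s_{m+1}^2)$.

**Step 2.** Prescribe $F(\xi_n^\tau,X_n^\tau)=(\alpha_n^\tau,Y_n^\tau)$. Since $\theta S_n=\rho s_n^2/8$, adding (9) and (10) shows that the prescribed points are distinct. It also shows that $F$ is $\lambda$-cocoercive on them, with $\lambda=\min\{1/8,\rho/(16C_0^2)\}$. Extend $F$ to $H$ by Lemma 2.2, and set $T=I-F$.

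**Step 3.** Suppose that $x_n=(\xi_n,X_n^0)$. The trial point for $\tau\in\{\rho\}\cup\Lambda$ is $(\xi_n^\tau,X_n^\tau)$. Since $I-V$ is isometric, (3) reads

$$\tau^2\|\alpha_n\|^2+\|(1-\tau)Y_n^0-Y_n^\tau\|^2\le\sigma^2\big(\|\alpha_n\|^2+\|Y_n^0\|^2\big).$$

This fails for $\tau\in\Lambda$, because $\tau\ge\sigma$ and the coefficients of $f_n$ and $f_{n+1}$ in $(1-\tau)Y_n^0-Y_n^\tau$ exceed $1$. It holds for $\tau=\rho$, because then

$$\|(1-\rho)Y_n^0-Y_n^\rho\|^2=s_n^2+9s_{n+1}^2\le19s_n^2\le(\sigma^2-\rho^2)\|\alpha_n\|^2 .$$

Thus $\rho_n=\rho$. By (4) and (8), $x_{n+1}=(\xi_{n+1},X_{n+1}^0)$. Starting from $x_0=(\xi_0,X_0^0)$, we obtain all the assertions. □

Fix $\varepsilon=\theta/24$ and an integer $K$ with $h(K-1)\ge16/\varepsilon$. Put

$$q=1-1/K,\qquad\kappa_n=q^{\max\{n,0\}}\quad(n\in\mathbb Z).$$

We next build a track that starts at rest at the origin and acquires speed of order one at the price of a bounded defect. It then keeps this speed almost for free during a prescribed time, and finally slows down towards the origin.

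**Lemma 3.7.** *There is an absolute constant $C_1\ge1$ with the following property. For every integer $D\ge1$ there are an integer $N>D$ and a track in $L^2(\mathbb R)$, indexed by $\mathbb Z$, with $V=0$, such that:*

(a1): *$\xi_n=\alpha_n=0$ for $n<-N$;*

(a2): *$\|\alpha_n\|\ge\kappa_n/2$ for $n\ge-D$, and $\|\xi_n\|\le K\kappa_n$ for $n\ge0$;*

(a3): *the defect is $0$ for $n<-N$, is $C_1$ for $-N\le n<-D$, and is $\varepsilon\kappa_n^2$ for $n\ge-D$.*

*Proof.* Fix a smooth even function $\Phi$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$, with $\|\Phi'\|=1$ in $L^2(\mathbb R)$. For a large integer $P$, consider the curve

$$w(t)=P\big(\Phi(\cdot-t/P)-\Phi\big).$$

It satisfies $w(0)=0$, $\|w(t)\|\le2P\|\Phi\|$, $\|w'(t)\|=1$ and $\|w''(t)\|=\|\Phi''\|/P$. The function

$$G(t)=\|w(s+t)-w(s)\|^2=2P^2\big(\|\Phi\|^2-(\Phi*\Phi)(t/P)\big)$$

does not depend on $s$ and is constant for $t\ge2P$. It is nondecreasing on $[0,\infty)$, because $\Phi$ is a positive mixture of indicators of symmetric intervals.

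Put $\gamma=\varepsilon/16$, and take $P\ge2\|\Phi\|$ so large that $(D+K)\|\Phi''\|/P\le\gamma$. Then

$$G'(t)=2\int_0^t\langle w'(t),w'(s)\rangle\,ds\ge t,\qquad0\le t\le D+K. \tag{11}$$

Let $l_n=-\sum_{k\ge n}\kappa_k$. Thus $l_n=n-K$ for $n\le0$ and $l_n=-K\kappa_n$ for $n\ge0$. Put $N_0=2P+D$ and $N=N_0+P^2$. Let $\chi_n$ be $0$ for $n\le-N$, be $1$ for $n\ge-N_0$, and be linear in between. Define

$$y_n=\chi_nw(l_n),\qquad\xi_n=hy_n,\qquad\alpha_n=y_n-y_{n+1}.$$

This is a track satisfying (a1), and $\|\alpha_n\|\le2$ for all $n$. For $n\ge-D$ we have $\alpha_n=-\int_{l_n}^{l_{n+1}}w'$, and so

$$\|\alpha_n\|\le\kappa_n,\qquad\|\alpha_n+\kappa_nw'(0)\|\le\gamma\kappa_n. \tag{12}$$

Together with $\|w(l_n)\|\le|l_n|$, this proves (a2).

To prove (a3), let $\Delta=\|y_n-y_m\|^2-\|y_{n+1}-y_{m+1}\|^2$. Since $2\langle\alpha_n-\alpha_m,y_n-y_m\rangle\ge\Delta$, the left side of (9) is at least

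$$\Xi:=\frac h2\Delta-2\|\alpha_n-\alpha_m\|\big(\|\alpha_n\|+\|\alpha_m\|\big).$$

An index below $-N$ carries the same data as the index $\infty$, for which we set $l_\infty=\kappa_\infty=0$ and $\chi_\infty=1$. So it suffices to show that $\Xi\ge-d_n$ when $-N\le n<m\le\infty$.

**Case 1: $n<-D$.** Expanding the square gives

$$\|y_n-y_m\|^2=\chi_n\chi_mG(l_m-l_n)+(\chi_m-\chi_n)\big(\chi_mG(-l_m)-\chi_nG(-l_n)\big).$$

Replace $l_n,l_m$ by $l_{n+1},l_{m+1}$, keeping $\chi_n\le\chi_m$ fixed. The terms $G(l_m-l_n)$ and $G(-l_m)$ do not increase. If $\chi_n<\chi_m$, then $n+1\le-N_0$, so $G(-l_n)$ does not change. Hence the whole expression does not increase.

Replacing next $\chi_n,\chi_m$ by $\chi_{n+1},\chi_{m+1}$ moves each of the two points by at most $2\|\Phi\|/P$, within the ball of radius $2P\|\Phi\|$. Therefore $\Delta\ge-32\|\Phi\|^2$, and $\Xi\ge-C_1$ with $C_1=16\|\Phi\|^2+32$.

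**Case 2: $n\ge-D$.** Put $k=\kappa_n-\kappa_m\ge0$. Then $Kk\le l_m-l_n\le D+K$, and (11) gives

$$\Delta=G(l_m-l_n)-G(l_m-l_n-k)\ge(K-1)k^2 .$$

By (12), $\|\alpha_n-\alpha_m\|\le k+2\gamma\kappa_n$. Consequently,

$$\Xi\ge\frac h2(K-1)k^2-4k\kappa_n-8\gamma\kappa_n^2\ge-\Big(\frac8{h(K-1)}+8\gamma\Big)\kappa_n^2\ge-\varepsilon\kappa_n^2 .\qquad\square$$

We now nest such tracks, so that the speed of the earlier ones pays for the defect of the next. Put $\mu=\varepsilon/C_1$.

**Lemma 3.8.** *Let $r>0$ and $B\ge2r^2$. There are an integer $N\ge1$, positive numbers $W_n$ and a track in a separable space, indexed by $\mathbb Z$, with $V=0$ and defect $\{2\varepsilon W_n\}$, such that:*

(b1): *$\xi_n=\alpha_n=0$ and $W_n=r^2$ for $n<-N$;*

(b2): *$\frac12\le W_{n+1}/W_n\le2$ and $\|\alpha_n\|^2\ge\frac14(W_n-r^2\kappa_n^2)$ for all $n$;*

(b3): *$B\kappa_n^2\le W_n\le2B\kappa_n^2$ for $n\ge-1$, and $\|\xi_n\|^2\le K^2W_n$ for $n\ge0$.*

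*Proof.* Let $k\ge1$ be the least integer with $(1+\mu)^kr^2\ge B$, and set $D_k=1$. For $i=k,k-1,\dots,1$, apply Lemma 3.7 with $D=D_i$, and call the resulting integer $D_{i-1}$. Multiply the $i$th track by $r\sqrt{\mu(1+\mu)^{i-1}}$, and take the orthogonal sum of the $k$ tracks. Put $N=D_0$ and

$$W_n=r^2(1+\mu)^{i(n)}\kappa_n^2,\qquad i(n)=\#\{1\le i\le k:\ n\ge-D_i\}.$$

At time $n$, the first $i(n)$ tracks have total defect $\varepsilon(W_n-r^2\kappa_n^2)$. They contribute at least $\frac14(W_n-r^2\kappa_n^2)$ to $\|\alpha_n\|^2$. If $i(n)<k$, then $\kappa_n=1$ and the next track has defect at most $C_1\mu W_n=\varepsilon W_n$. All later tracks are still at rest. This gives the defect bound and the bound on $\|\alpha_n\|$.

The remaining assertions follow from (a1), (a2), the minimality of $k$, and the inequalities $q^2\ge\frac12$ and $\mu\le1$. □

The last ingredient is a slow rotation of the plane $\mathbb C=\mathbb R^2$. For $\omega\in(0,\pi)$, put

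$$V=1-e^{i\omega},\qquad b=h-h'V,\qquad\nu=1-bV .$$

By (7), $0<|b|\le1$. Thus every sequence $\{\xi_n\}\subset\mathbb C$ determines a track through (8). Given a centre $c\in\mathbb C$, we call the $n$th step *free* if $\xi_{n+1}-c=\nu(\xi_n-c)$.

**Lemma 3.9.** (c1): *Every such track has defect $d_n=4|bV|^{-2}\,|\xi_{n+1}-c-\nu(\xi_n-c)|^2$.*

(c2): *There is a constant $C_2$ with the following property. For every sufficiently large integer $N$ and every $r>0$, one can choose $\omega$ and $c$ so that $\sqrt q\le|\nu|\le1$ and the track with $\xi_0=0$ and only free steps satisfies*

$$|\alpha_n|\le r,\quad|\xi_n|\le nr\quad(n\ge0),\qquad|\alpha_n|\ge r/2\quad(0\le n\le N),\qquad|\xi_N|\le C_2r .$$

*Proof.* **Proof of (c1).** Put $g_n=\alpha_n-V(\xi_n-c)$. Then $bg_n=\nu(\xi_n-c)-(\xi_{n+1}-c)$ and $\alpha_n^\tau=V(\xi_n^\tau-c)+g_n$. Write $z=\xi_n^\tau-\xi_m^{\tau'}$ and $g=g_n-g_m$. Since $\langle Vz,z\rangle=\frac12|Vz|^2$ and $|V|\le2$, the left side of (9) is at least

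$$\frac12|Vz|^2-|g||z|-\frac14|Vz|^2-\frac14|g|^2\ge-\frac{2|g|^2}{|V|^2}\ge-\frac{4(|g_n|^2+|g_m|^2)}{|V|^2}.$$

**Proof of (c2).** As $\omega\to0$,

$$\arg\nu=h\omega+O(\omega^2),\qquad|\nu|^2=1-(h+2h'-h^2)\omega^2+O(\omega^3),$$

and $h+2h'-h^2>0$. For large $N$, continuity gives $\omega\sim2\pi/(hN)$ with $\arg\nu=2\pi/N$. Then $\sqrt q\le|\nu|\le1$ and $\nu^N=|\nu|^N=1-O(1/N)$.

Take $c=-r/V$, so that $|c|=O(rN)$. The free track is $\xi_n=c(1-\nu^n)$, $\alpha_n=r\nu^n$. All the estimates follow from these formulas and (8). □

**Theorem 3.10.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $\sigma,\eta,\beta$ satisfy* (r2). *There are a strictly pseudocontractive operator $T\colon H\to H$, a point $x_0\in H$ and an infinite-dimensional closed subspace $Z\subset H$ such that:*

(i) *$\mathrm{Fix}(T)=\emptyset$ and $\inf_{x\in H}\|x-Tx\|=0$;*

(ii) *every point of $Z$ is the norm limit of a subsequence of the sequence $\{x_n\}$ generated by Algorithm 3.1;*

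(iii) *$\limsup_{n\to\infty}\|x_n-Tx_n\|=\infty$.*

*Moreover, $\rho_n$ is constant. If $\eta<\sigma$, the line search never backtracks.*

*Proof.* Let $Z$ be the space of square-summable complex sequences $(z(j))_{j\ge1}$, regarded as a real Hilbert space. Choose $z_J\in Z$, $J\ge1$, so that $z_J(j)=0$ for $j\ge J$ and every point of $Z$ is a norm cluster point of $\{z_J\}$.

Each coordinate of $Z$ will carry a rotation track starting from $0$ at time $0$. Its steps will be free, except for the jumps specified below. At stage $J$, a track from Lemma 3.8 amplifies the speed of the $J$th rotation. The amplified speed pays for one jump that steers the earlier rotations towards $z_J$.

**Step 1. Construction of the stages.** Put $n_0=1$. Suppose that $n_{J-1}$ and the rotations with indices $j<J$ have been chosen. Denote their centres and multipliers by $c_j$ and $\nu_j$. Their positions are known up to time $n_{J-1}$. Set

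$$r_J=2^{-J}/n_{J-1}.$$

We shall choose integers $D_J$ and $n_J$, and put $m_J=n_J-D_J$. Between times $n_{J-1}$ and $n_J$, each coordinate $j<J$ makes only free steps, except that in the step from $m_J-1$ to $m_J$ it jumps to

$$c_j+\nu_j^{-D_J}\big(z_J(j)-c_j\big).$$

It therefore equals $z_J(j)$ at time $n_J$.

We have $\sqrt q\le|\nu_j|\le1$, so free steps do not increase the distance to $c_j$. By (c1), the total defect of these jumps is at most $\Gamma_Jq^{-D_J}$, where $\Gamma_J\ge2$ depends on neither $D_J$ nor $n_J$. Put $B_J=\Gamma_Jq^{-D_J}/\varepsilon$, and choose $D_J\ge J$ so large that

$$2B_Jq^{2D_J}=2\Gamma_Jq^{D_J}/\varepsilon\le4^{-J}. \tag{13}$$

Apply Lemma 3.8 with $r=r_J$ and $B=B_J$. We obtain an integer $N_J$, weights, and a track in a new space $E_J$. Next choose $n_J>n_{J-1}+D_J+N_J$ large enough for (c2). Define the $J$th rotation by (c2), with $N=n_J$ and $r=r_J$.

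Finally, shift the track in $E_J$ so that its time $0$ becomes time $m_J$, and denote the shifted weights by $W_n^J$. This track is at rest for $n\le n_{J-1}$. By (b1), (b3) and (13),

$$W_n^J=r_J^2\quad(n\le n_{J-1}),\qquad W^J_{m_J-1}\ge B_J,\qquad W_n^J\le4^{-J}q^{2(n-n_J)}\quad(n\ge n_J). \tag{14}$$

**Step 2. Construction of the operator.** Take the orthogonal sum of all these tracks, for $n\ge0$, in $E=Z\oplus\bigoplus_JE_J$. It is well defined: at any fixed time only finitely many tracks in the spaces $E_J$ have started, only finitely many coordinates have jumped, and $\sum r_J^2<\infty$. Set

$$S_n=\frac18\sum_{J\ge1}W_n^J .$$

By (14) and (b2), $0<S_n<\infty$ and $\frac12\le S_{n+1}/S_n\le2$.

The $J$th rotation and the track in $E_J$ together contribute at least $W_n^J/8$ to $\|\alpha_n\|^2$. For $n\le n_J$ this follows from (c2) and (b2). For $n>n_J$ it follows from (b2), (b3) and $B_J\ge2r_J^2$. Thus $S_n\le\|\alpha_n\|^2$.

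The jumps of stage $J$ contribute to the defect only at $n=m_J-1$, where they contribute at most $\varepsilon B_J\le\varepsilon W_n^J$. The track in $E_J$ contributes $2\varepsilon W_n^J$. So the total defect is at most

$$3\varepsilon\sum_JW_n^J=\theta S_n .$$

Since $E\oplus\ell^2$ is separable, we may identify it with a closed subspace of $H$. Lemma 3.6 now provides $T$ and $x_0$, with $\rho_n=\rho$ for all $n$. If $\eta<\sigma$, then $\rho=\eta$.

**Step 3. The returns.** By (14),

$$8S_{n_J}\le\sum_{i\le J}4^{-i}q^{2(n_J-n_i)}+\sum_{i>J}4^{-i}\to0\quad\text{as }J\to\infty .$$

Consider $\xi_{n_J}$. Its coordinates $j<J$ in $Z$ agree with those of $z_J$. Its $J$th coordinate has modulus at most $C_2r_J$, and each coordinate $j>J$ has modulus at most $n_Jr_j\le2^{-j}$. By (b1) and (b3), its component in $\bigoplus_iE_i$ has squared norm at most $8K^2S_{n_J}$.

Since $\|x_n-\xi_n\|^2\le S_n$, we conclude that $\|x_{n_J}-z_J\|\to0$. This proves (ii).

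**Step 4. The remaining assertions.** At $n=m_J-1$ we have $\|x_n-Tx_n\|^2\ge S_n\ge B_J/8$, and $B_J\to\infty$. This proves (iii).

If $T$ had a fixed point, (5) would give $Fx_n\to0$, contrary to (iii). Since $\{x_n\}$ has a bounded subsequence, Theorem 3.5(i) gives $v=0$. Lemma 2.3(iii) completes the proof of (i). □

Theorems 3.5 and 3.10 give the following characterization.

**Corollary 3.11.** *Fix parameters satisfying* (r2). *A real Hilbert space $H$ is finite-dimensional if and only if Algorithm 3.1 gives $\|x_n\|\to\infty$ for every initial point and every fixed-point-free Lipschitz pseudocontractive self-map of a nonempty, closed, and convex subset of $H$.*

The construction also applies to the extragradient method with the line search of [8].

**Corollary 3.12.** *Let $H$ be infinite-dimensional, $\eta>0$ and $\sigma\in(0,1)$. There are a cocoercive operator $F\colon H\to H$ without zeros and a point $x_0$ such that the iteration*

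$$p_n=x_n-\eta Fx_n,\qquad x_{n+1}=x_n-\eta Fp_n$$

*passes the test $\eta\|Fp_n-Fx_n\|\le\sigma\|p_n-x_n\|$ at every step, satisfies $\sup_n\|Fx_n\|=\infty$, and clusters in norm at every point of an infinite-dimensional closed subspace.*

*Proof.* After multiplying $F$ by a positive constant, we may assume that $\eta=\rho<\sigma/2$. Define tracks with $h=\rho$ and $h'=\rho^2$. Then (7) holds, and this is all that Lemmas 3.7–3.9 use about $h$ and $h'$.

In Lemma 3.6, take $\Lambda=\emptyset$ and

$$Y_n^\rho=f_n-f_{n+1},\qquad s_n^2=\frac{(\sigma^2-4\rho^2)S_n}{8},\qquad\theta=\frac{\rho(\sigma^2-4\rho^2)}{64}.$$

Then $X_n^0-\rho Y_n^\rho=X_{n+1}^0$. In Case 1 of that proof, $\langle Y_n^\tau,X_n^\tau\rangle\ge\rho s_n^2/2$, the cross products have the same signs, and the two exceptional pairs give $\rho s_n^2$ and $2\rho s_{n+1}^2$. So (10) remains valid. The test is passed because

$$\|Fp_n-Fx_n\|^2=\rho^2\|V\alpha_n\|^2+4s_{n+1}^2\le4\rho^2\|\alpha_n\|^2+8s_n^2\le\sigma^2\|Fx_n\|^2 .$$

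The proof of Theorem 3.10 now gives the cluster points and the unbounded residuals. A zero $y$ of $F$ would give the usual extragradient estimate

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-(1-\sigma^2)\rho^2\|Fx_n\|^2,$$

and hence $Fx_n\to0$, which is impossible. □

## 4. Conclusions

For a Lipschitz pseudocontractive self-map without fixed points, the self-adaptive Ishikawa iteration retains Pazy's limit, and its weighted means tend to infinity. The iterates themselves tend to infinity if the minimal displacement vector is nonzero or the space is finite-dimensional. In the remaining case they can be recurrent, even for a strictly pseudocontractive operator. Thus a norm-convergent subsequence of iterates does not certify that a solution exists, whereas a bounded subsequence of the means does.

The counterexample applies to the full algorithm of [17] as a special case. The positive results concern a single operator and do not cover conflicts between the different constraints in (2).
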